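# Transforming Minimum Spanning Subhypergraphs into Set Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-set cover problem is the special case of the minimum spanning subhypergraph problem in which all hyperedges have size at most $k+1$ and share a vertex. We give a randomized transformation in the opposite direction, which runs in polynomial time for fixed $k$. For unit weights, connectivity adds only a vanishing term to the approximation ratio: a ratio of $\ln j-f$ for $j$-set cover, for all $k/\ln^7k\le j\le k$, yields the expected ratio $\ln k-f+O(1/\ln k)$ for spanning subhypergraphs. In particular, $H(k)-0.64$ is attainable for large $k$. For arbitrary weights, a similar transfer holds for set cover algorithms whose guarantee charges each optimal set according to a concave function of its size, as Chvátal's does.

## 1 Introduction

In the *minimum spanning subhypergraph* problem $(k+1)$-MSS, we are given a weighted hypergraph with hyperedges of size at most $k+1$, and we seek a cheapest set of hyperedges that connects all vertices. If one vertex lies in every hyperedge, this is the $k$-set cover problem. The greedy algorithm has ratio $H(k)=\sum_{i\le k}1/i$ for both problems. This was shown by Chvátal [3] for set cover, and by Wolsey [12] and Baudis, Gröpl, Hougardy, Nierhoff, and Prömel [1] for spanning sets in $k$-polymatroids, which include MSS. By results of Feige [5] and Trevisan [11], it is NP-hard to beat $\ln k-O(\ln\ln k)$.

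Within this window, more is known for set cover than for MSS. For unit weights, Duh and Fürer [4] obtained $H(k)-1/2$, and Fürer and Yu [6] obtained a ratio below $H(k)-0.6401$ for large $k$. For arbitrary weights, Gupta, Lee, and Li [8] obtained $H(k)-\Omega(\log^2k/k)$. For MSS, the best improvement known to us is $H(k)-1/6$ for unit weights, which follows from work of Hassin, Monnot, and Segev [9] on labeled spanning trees.

The authors of [1] remark that no instance transformation from MSS to set cover is known, and they carry over Chvátal's proof instead. This raises the question whether every improvement for set cover has to be redone for MSS, or whether it can be inherited from the guarantee alone. The bounds above only show that the two optimal ratios differ by $O(\ln\ln k)$. A useful transformation therefore has to be very accurate: a loss of a factor $1.01$ in the weight would erase every possible improvement for large $k$.

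We give a transformation whose additive loss tends to zero as $k$ grows.

- For unit weights, any savings against $\ln j$ that $j$-set cover admits for all $k/\ln^7k\le j\le k$ pass to $(k+1)$-MSS, up to $O(1/\ln k)$ (Theorem 3). This gives the expected ratio $H(k)-0.64$ for large $k$. The same transfer holds for integrality gaps.
- For arbitrary weights, the savings pass with the same error if the set cover guarantee has the form $\sum_S w(S)\alpha(|S|)$, summed over any comparison cover, with $\alpha$ concave and nondecreasing (Theorem 2). From a mere ratio $\alpha$ we obtain only $\alpha+\ln\alpha+3$.

The gain of [8] is smaller than our error term, so we claim no new numerical ratio for arbitrary weights. We also make no claim about general polymatroids.

The transformation first buys a random sample of a fractional solution, at $s$ times its cost. This shrinks the optimal hyperedges by a factor $e^{-s}$ on average, which repays the expense. It also attaches almost all of them to a part of the hypergraph that is very cheap to connect, so what remains is a covering problem. Weights add a difficulty, because connectivity has to be enforced on all weight scales. The obvious family of cuts can have twice as many members as there are vertices, which would cost an additive $\ln 2$. We avoid this by joining dependent cuts into single elements.

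The relaxation and the idea of sampling from it come from work on Steiner trees [2, 10], and part (ii) of Lemma 1 is a form of the estimate used by Byrka, Grandoni, Rothvoß, and Sanità [2]. Covering first and connecting afterwards goes back at least to Guha and Khuller [7]. The matching in Section 4 plays the role of the deformation of bases in [1].

Section 2 introduces the notation and the relaxation. Section 3 describes the transformation, and Section 4 analyzes it. Section 5 treats unit weights.

## 2 Spanning Sets and Covers

Throughout, $k$ is a constant and $\mathcal H=(V,E)$ is a connected hypergraph with $n\ge2$ vertices and $2\le|h|\le k+1$ for all $h\in E$. The weights $w(h)$ are positive, since hyperedges of weight zero can be contracted. For $X\subseteq E$, let $\operatorname{comp}(X)$ be the number of components of $(V,X)$, and let $X_\theta:=\{h\in X\mid w(h)\le\theta\}$. The set $X$ is *spanning* if $\operatorname{comp}(X)=1$, and OPT denotes a spanning set of minimum weight. A hyperedge *crosses* $U\subseteq V$ if it meets both $U$ and $V\setminus U$.

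We use Kruskal's algorithm in the following form. Let $X\cup Y$ be spanning. Starting from $X$, add the hyperedges of $Y$ in order of nondecreasing weight. If $h$ meets $t(h)+1$ of the current components, choose $t(h)\le k$ pairs of vertices of $h$ that join these components. We say that $h$ *owns* these pairs. For every $\theta$ we have $\sum_{h\in Y\setminus Y_\theta}t(h)=\operatorname{comp}(X\cup Y_\theta)-1$, and hence

$$\sum_{h\in Y}w(h)\,t(h)=\int_0^\infty\big(\operatorname{comp}(X\cup Y_\theta)-1\big)\,d\theta. \tag{1}$$

For $Y=E$, the set $X$ together with the hyperedges with $t(h)\ge1$ is spanning. We call it the *completion* of $X$. Its additional weight is at most the value in (1).

For $\theta\ge0$, the components of $(V,E_\theta)$ are called *$\theta$-clusters*. All clusters together form a laminar family of fewer than $2n$ sets, which includes the singletons. A cluster $U$ is a $\theta$-cluster for all $\theta$ in an interval $[a(U),b(U))$, its *lifetime*. Every hyperedge crossing $U$ has weight at least $b(U)$. The *children* of $U$ are the maximal clusters properly contained in it. If $|U|\ge2$, they partition $U$, and each child $U'$ has $b(U')=a(U)$.

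If the size of the sets does not matter, clusters give a transformation at once.

**Proposition 1.** *For fixed $\varepsilon>0$, one can construct in polynomial time a set cover instance with one set of weight $w(h)$ for each $h\in E$, such that every spanning set is a cover, and the completion of every cover $C$ has weight at most $(1+\varepsilon)w(C)$.*

*Proof.* As elements take all clusters and, for each $\theta$ and each nonempty family of fewer than $1/\varepsilon$ hyperedges, the union of the $\theta$-clusters met by that family. Omit $V$. A hyperedge covers the elements that it crosses, so spanning sets are covers. If $C$ is a cover, then no component of $(V,C\cup E_\theta)$ is an element. Hence every component other than $V$ contains at least $1/\varepsilon$ hyperedges of $C\setminus C_\theta$. By (1), the completion adds at most $\varepsilon\int_0^\infty|C\setminus C_\theta|\,d\theta=\varepsilon w(C)$. ∎

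The sets in this instance can be polynomially large, so it says nothing about ratios near $\ln k$. Our task is to control their size.

Let $\alpha:[0,k]\to\mathbb R_{\ge0}$ be concave and nondecreasing. An algorithm for weighted $k$-set cover has *profile* $\alpha$ if, for every cover $C^*$, its output has expected weight at most

$$\sum_{S\in C^*}w(S)\,\alpha(|S|).$$

An ordinary approximation ratio is a constant profile. Chvátal [3] proved that the greedy algorithm has profile $H$, interpolated linearly between integers.

Finally, fix a root $r\in V$. For $v\in h\in E$, the pair $(h,v)$ *enters* $U$ if $v\notin U$ and $h\cap U\ne\emptyset$. The directed relaxation [2, 10] is

$$\begin{array}{rl}\text{Minimize}&\sum_{(h,v)}w(h)\,x_{h,v}\\[2pt] \text{such that}&\sum_{(h,v)\text{ enters }U}x_{h,v}\ge1\quad\text{for all }\emptyset\ne U\subseteq V\setminus\{r\},\\[2pt]&x\ge0.\end{array} \tag{2}$$

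It can be solved in polynomial time, since separation is a maximum flow problem. Let $x$ be an optimal solution, let LP be its value, and put $x_h:=\sum_{v\in h}x_{h,v}$.

To see that $\mathrm{LP}\le w(\mathrm{OPT})$, order OPT so that each hyperedge contains $r$ or a vertex of an earlier hyperedge, and pair it with such a vertex. The first hyperedge that meets $U$ then enters $U$.

## 3 The Transformation

Fix $s\ge0$. Let $R$ contain each $h\in E$ independently with probability $1-e^{-sx_h}$. (As usual, we ignore the rounding of probabilities.) A cluster is *open* if it does not contain $r$ and no hyperedge of $R$ crosses it.

Whenever an open cluster has children and all of them are open, link it to one of them. These links partition the open clusters into *chains*

$$\Gamma=(U_1\subset U_2\subset\dots\subset U_\ell),\qquad \ell\ge1,$$

where each $U_i$ is a child of $U_{i+1}$. We call $U_1$ the *bottom* and $U_\ell$ the *top* of $\Gamma$. The chains are the elements of our set cover instance.

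A hyperedge may cover a chain if it crosses the top. Two surcharges pay for what this leaves undone.

- For each $h$, fix a vertex $v_h\in h$ in advance. Let $p(h)$ be the measure of the set of all $\theta\in[0,w(h))$ for which the $\theta$-cluster containing $v_h$ is open.
- If $h$ crosses the top of $\Gamma$, let $\sigma(h,\Gamma)$ be the total length of the lifetimes of those clusters of $\Gamma$ that $h$ does not cross.

For every $h\in E$ and every nonempty set $S$ of at most $k$ chains whose tops are crossed by $h$, the instance $I$ contains the set $S$, labeled with $h$, of weight

$$w'(h,S):=w(h)+p(h)+\sum_{\Gamma\in S}\sigma(h,\Gamma).$$

This is a $k$-set cover instance with at most $|E|(2n)^k$ sets.

> SPANNING SET BY SET COVER $(\mathcal H,s)$
>
> Solve (2) and sample $R$;
> Form the chains and the instance $I$;
> $C\leftarrow$ a cover of $I$, found by a given set cover algorithm;
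> $X\leftarrow$ the labels of the sets in $C$;
> Output the completion of $R\cup X$.

**Theorem 1.** *There is a number $D$, determined by $R$, with $\mathbb E\,D\le s(1+e^{-s})\,\mathrm{LP}$, such that the following hold.*

*(a) For every cover $C$ of $I$, the output is spanning and has weight at most $w'(C)+D$.*

*(b) The instance $I$ has a cover with at most one set $S_h$ for each $h\in\mathrm{OPT}$, of weight $w(h)+z(h)$ with $z(h)\ge0$, such that*

$$\mathbb E\sum_{h\in\mathrm{OPT}}z(h)\le2e^{-s}w(\mathrm{OPT}),\qquad \mathbb E\sum_{h\in\mathrm{OPT}}w(h)\,|S_h|\le ke^{-s}w(\mathrm{OPT}).$$

*Here $S_h=\emptyset$ and $z(h)=0$ if $h$ is not used.*

**Theorem 2.** *If the given set cover algorithm has profile $\alpha$, then* SPANNING SET BY SET COVER *has expected ratio at most*

$$s+\alpha(ke^{-s})+\big(s+2\alpha(k)\big)e^{-s}.$$

*In particular, if $\alpha(k)=O(\ln k)$ and $\alpha(y)\le\ln y-f$ at $y=k/\ln^2k$, then $s=2\ln\ln k$ gives the ratio $\ln k-f+O(1/\ln k)$.*

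For $\alpha=H$, this derives the ratio $H(k)+o(1)$ for MSS from the statement of Chvátal's theorem alone. For a constant profile $\alpha\ge1$, the choice $s=\ln(2\alpha)$ gives a ratio of at most $\alpha+\ln\alpha+3$.

## 4 Analysis

We begin with the sample. For $Y\subseteq E$, let $q(Y)$ be the number of components of $(V,Y\cup R)$ that do not contain $r$ and are not components of $(V,Y)$.

**Lemma 1.** *Let $Y\subseteq E$ and $\emptyset\ne U\subseteq V\setminus\{r\}$ be fixed independently of $R$. Then*

*(i) the probability that no hyperedge of $R$ crosses $U$ is at most $e^{-s}$;*

*(ii) $\mathbb E[\operatorname{comp}(Y\cup R)-1]\le e^{-s}(\operatorname{comp}(Y)-1)$;*

*(iii) $\mathbb E\,q(Y)\le se^{-s}\sum_{h\notin Y}x_h$.*

*Proof.* Let each pair $(h,v)$ arrive according to an independent Poisson process of rate $x_{h,v}$. Let $R(\tau)$ be the set of hyperedges that have arrived by time $\tau$. Then $R(s)$ has the distribution of $R$. By (2), pairs entering a given nonempty set without $r$ arrive at total rate at least $1$. This proves (i).

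An arrival lowers the number of components of $(V,Y\cup R(\tau))$ by the number of components that it enters. Thus $\operatorname{comp}(Y\cup R(\tau))-1$ decreases at an expected rate that is at least its current value. This proves (ii).

For (iii), call a component of $(V,Y\cup R(\tau))$ *large* if it contains $r$ or is not a component of $(V,Y)$. Write $q_\tau+1$ for the number of large components. Suppose that $(h,v)$ arrives and enters $j$ large components. If the component of $v$ is large, then $q_\tau$ drops by $j$. Otherwise it drops by at least $j-1$. An arrival with $h\in Y$ has $j=0$ and changes nothing.

By (2), the sum of $x_{h,v}\cdot j$ over all pairs is at least $q_\tau$. By (i), applied at time $\tau$ to the component of $v$ in $(V,Y)$, the probability that $v$ is not in a large component is at most $e^{-\tau}$. Therefore

$$\frac{d}{d\tau}\,\mathbb E\,q_\tau\le-\mathbb E\,q_\tau+e^{-\tau}\sum_{h\notin Y}x_h .$$

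Multiplying by $e^\tau$ and integrating from $q_0=0$ gives (iii). ∎

**From covers to spanning sets.** Define

$$D:=w(R)+\int_0^\infty q(E_\theta)\,d\theta .$$

We have $\mathbb E\,w(R)\le s\,\mathrm{LP}$ and $\int_0^\infty\sum_{h\notin E_\theta}x_h\,d\theta=\mathrm{LP}$. So Lemma 1(iii) gives $\mathbb E\,D\le s(1+e^{-s})\,\mathrm{LP}$.

Let $C$ be a cover with label set $X$. Fix $\theta$, and let $K$ be a component of $(V,R\cup X\cup E_\theta)$ with $r\notin K$.

Suppose first that some $\theta$-cluster in $K$ is not open. Then $R$ crosses that cluster, so $K$ contains a component counted by $q(E_\theta)$.

Otherwise all $\theta$-clusters in $K$ are open. Choose one of them, say $U$. It belongs to a chain $\Gamma$, and $\Gamma\in S$ for some $(h,S)\in C$. There are two possibilities.

- If $h$ crosses $U$, then $w(h)>\theta$ and $h\subseteq K$. The $\theta$-cluster of $v_h$ is therefore open, and $\theta$ is counted in $p(h)$.
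- If $h$ does not cross $U$, then $\theta$ is counted in $\sigma(h,\Gamma)$.

For fixed $\theta$, different components $K$ are charged to different terms. Indeed, a hyperedge of $X$ lies in only one component, and a chain contains at most one $\theta$-cluster. Integrating over $\theta$ and using (1), we see that the completion adds weight at most

$$\int_0^\infty q(E_\theta)\,d\theta+\sum_{(h,S)\in C}\Big(p(h)+\sum_{\Gamma\in S}\sigma(h,\Gamma)\Big).$$

Adding $w(R)+w(X)$ proves Theorem 1(a).

**From spanning sets to covers.** For each chain $\Gamma=(U_1\subset\dots\subset U_\ell)$, let $i$ be the least index such that every hyperedge of OPT crossing $U_i$ also crosses $U_\ell$. Such an index exists, since $i=\ell$ qualifies. Put $Z_\Gamma:=U_i$. We shall assign $\Gamma$ to a hyperedge of OPT that crosses $Z_\Gamma$, which is then allowed to cover $\Gamma$.

We first bound the surcharges of any such assignment. Let $\Gamma$ be assigned to $h$. If $i=1$, then $\sigma(h,\Gamma)=0$. If $i>1$, then some $g\in\mathrm{OPT}$ crosses $U_{i-1}$ and is contained in $U_\ell$. Since $h$ crosses $U_i,\dots,U_\ell$, we have

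$$\sigma(h,\Gamma)\le a(U_i)=b(U_{i-1})\le w(g).$$

Let $L(g)$ be the smallest cluster containing $g$. It lies between $U_{i-1}$ and $U_\ell$, so it belongs to $\Gamma$. Hence $L(g)$ is open, and $g$ is charged by no other chain. It follows that

$$\sum_\Gamma\sigma(\,\cdot\,,\Gamma)\le\sum_{g\in\mathrm{OPT},\ L(g)\text{ open}}w(g). \tag{3}$$

The cluster $L(g)$ does not depend on $R$. By Lemma 1(i), the right-hand side of (3) has expectation at most $e^{-s}w(\mathrm{OPT})$. The same lemma gives $\mathbb E\,p(h)\le e^{-s}w(h)$ for every $h$. This proves the first inequality of Theorem 1(b).

It remains to choose the assignment so that the sets are small.

**Lemma 2.** *The incidence vectors of the sets $Z_\Gamma$ are linearly independent.*

*Proof.* The bottom $U_1$ of each chain $\Gamma$ has a vertex $u_\Gamma$ that lies in no open cluster properly contained in $U_1$. This is clear if $U_1$ is a singleton. Otherwise $U_1$ has a child $U'$ that is not open, so some $g\in R$ crosses $U'$. Take $u_\Gamma\in g\cap U'$. Every cluster that contains $u_\Gamma$ and is properly contained in $U_1$ lies inside $U'$, and is therefore crossed by $g$.

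Clearly $u_\Gamma\in Z_\Gamma$. Suppose that $u_{\Gamma'}\in Z_\Gamma$ for some $\Gamma'\ne\Gamma$. Since $Z_\Gamma$ is open, it contains the bottom of $\Gamma'$. All clusters between the bottom and the top of $\Gamma'$ belong to $\Gamma'$, and $Z_\Gamma$ does not. So $Z_\Gamma$ properly contains the top of $\Gamma'$, and $\Gamma$ has a larger top than $\Gamma'$.

If the chains are ordered by the size of their tops, the matrix $\big(\mathbf 1_{Z_\Gamma}(u_{\Gamma'})\big)$ is thus triangular with unit diagonal. ∎

Run Kruskal's algorithm with $X=R$ and $Y=\mathrm{OPT}$. Let $T$ be the set of chosen pairs, of which $h\in\mathrm{OPT}$ owns $t(h)\le k$. Then $T$ and $R$ together connect $V$. Consider the matrix

$$M=\big(\mathbf 1_{Z_\Gamma}(u)-\mathbf 1_{Z_\Gamma}(v)\big)_{\Gamma,\ uv\in T},$$

where each pair is ordered arbitrarily.

Every linear combination of the vectors $\mathbf 1_{Z_\Gamma}$ vanishes at $r$ and is constant on each hyperedge of $R$. If it is also constant on each pair of $T$, then it is zero. By Lemma 2, the rows of $M$ are therefore linearly independent.

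So $M$ has a nonsingular square submatrix using all rows. A nonzero term of its determinant matches the chains $\Gamma$ to distinct pairs of $T$ crossing $Z_\Gamma$. Assign each chain to the owner of its pair, and let $S_h$ be the set of chains assigned to $h$. The nonempty sets $S_h$ form a cover of $I$, and $|S_h|\le t(h)\le k$. Finally,

$$\begin{aligned}
\mathbb E\sum_{h\in\mathrm{OPT}}w(h)\,|S_h|
&\le\int_0^\infty\mathbb E\big[\operatorname{comp}(R\cup\mathrm{OPT}_\theta)-1\big]\,d\theta&&\text{by (1)}\\
&\le e^{-s}\int_0^\infty\big(\operatorname{comp}(\mathrm{OPT}_\theta)-1\big)\,d\theta&&\text{by Lemma 1(ii)}\\
&\le ke^{-s}\,w(\mathrm{OPT})&&\text{by (1) with }X=\emptyset .
\end{aligned}$$

This completes the proof of Theorem 1.

**Proof of Theorem 2.** Compare the set cover algorithm with the cover of Theorem 1(b). The expected weight of the output is at most

$$\mathbb E\,D+\mathbb E\sum_{h\in\mathrm{OPT}}w(h)\,\alpha(|S_h|)+\alpha(k)\;\mathbb E\sum_{h\in\mathrm{OPT}}z(h).$$

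Apply Jensen's inequality to the middle term, averaging over $R$ and over a hyperedge of OPT chosen with probability proportional to its weight. This bounds the term by $\alpha(ke^{-s})\,w(\mathrm{OPT})$. The other two terms are bounded by Theorem 1. ∎

## 5 Unit Weights

For unit weights no profile is needed, and the set cover instance can also be given unit weights.

**Theorem 3.** *Let $k$ be sufficiently large. Suppose that, for every integer $j$ with $k/\ln^7k\le j\le k$, unweighted $j$-set cover has a polynomial time algorithm with expected ratio $\ln j-f$. Then unweighted $(k+1)$-MSS has a randomized polynomial time algorithm with expected ratio*

$$\ln k-f+O(1/\ln k).$$

*The implied constant is absolute.*

*Proof.* We may assume $f\ge-1$, because the greedy algorithm satisfies the hypothesis with $f=-1$. Put

$$\varepsilon:=1/\ln k,\qquad s:=4\ln\ln k,\qquad L:=\lceil\ln^2k\rceil,\qquad m:=|\mathrm{OPT}|.$$

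Sample $R$ as before. The elements of the instance $I$ are now the *open vertices*, that is, the vertices other than $r$ that lie in no hyperedge of $R$. Call a hyperedge *loose* if all its vertices are open.

- A hyperedge that is not loose contributes the set of its open vertices.
- A loose hyperedge $h$ is split into $\min(L,|h|)$ parts whose sizes differ by at most one, and it contributes these parts.

All sets have size at most $k$. Let $N$ be the number of elements, and let $u$ be the number of loose hyperedges in OPT. Then $I$ has a cover of size at most $m+Lu$. By Lemma 1(i) and $n-1\le km$,

$$\mathbb E\,N\le ke^{-s}m,\qquad \mathbb E\,u\le e^{-s}m. \tag{7}$$

*From a cover to a spanning set.* Given a cover $C$, let $z$ be the number of its sets that are one-element parts of loose hyperedges. Let $X$ consist of the hyperedges that contribute the other sets of $C$, so $|X|\le|C|-z$. We count the components of $(V,R\cup X)$ that do not contain $r$.

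At most $q(\emptyset)$ of them contain a vertex that is not open. At most $z$ of the others are single vertices.

In each remaining component, take a largest hyperedge $g\in X$. It is loose and has a part with at least two elements, so $|g|>L$. Every set of $C$ meeting the component lies inside it and has at most $\lceil|g|/L\rceil\le2|g|/L$ elements. Hence the component contains at least $L/2$ sets of $C$, and there are at most $2|C|/L$ such components.

The completion adds at most one hyperedge for each component that we have counted. Its size is therefore at most

$$|R|+q(\emptyset)+(1+2/L)\,|C|. \tag{8}$$

*Finding the cover.* Run the greedy algorithm on $I$. After each number of steps, finish the cover with every applicable one of the given algorithms. Let $C$ be the smallest cover found.

For the analysis, let $j_i$ be the largest number of uncovered elements in a set after $i$ greedy steps, with $j_i=0$ once everything is covered. Put

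$$\kappa:=N/m+\varepsilon ke^{-s},\qquad b_i:=(1+\varepsilon)\,\kappa\,e^{-i/m}.$$

Then $\sum_{i\ge0}j_i=N\le\kappa m$. If $i^*$ is the first index with $b_{i^*}<\varepsilon\kappa$, then

$$\sum_{i<i^*}b_i\ \ge\ \int_0^{i^*}(1+\varepsilon)\kappa e^{-y/m}\,dy\ =\ m\,(b_0-b_{i^*})\ >\ \kappa m .$$

So there is an $i<i^*$ with $j_i<b_i$. For this $i$ we have $b_i\ge\varepsilon\kappa\ge k/\ln^6k$.

After $i$ steps, the remaining instance is thus a $j$-set cover instance for $j=\min(k,\lfloor b_i\rfloor)$, and this $j$ lies in the range of the hypothesis. Given $R$, the expected size of $C$ is at most

$$i+(\ln j-f)(m+Lu)\ \le\ m\big(\ln((1+\varepsilon)\kappa)-f\big)+(\ln k+1)Lu .$$

By (7), $\mathbb E\,\kappa\le(1+\varepsilon)ke^{-s}$. Jensen's inequality and the choice of the parameters now give

$$\mathbb E\,|C|\le m\big(\ln k-s-f+O(1/\ln k)\big).$$

In particular, $(2/L)\,\mathbb E\,|C|=O(m/\ln k)$. Moreover, $\mathbb E\,|R|\le sm$, and $\mathbb E\,q(\emptyset)\le se^{-s}m$ by Lemma 1(iii). Substituting into (8) proves the theorem. ∎

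The same proof applies to integrality gaps. Suppose that unweighted $j$-set cover has integrality gap at most $\ln j-f$ in the stated range of $j$. Take $m:=\mathrm{LP}$, and let $u$ be the sum of $x_h$ over the loose hyperedges. The constraints (2) for singletons give $n-1\le km$, so (7) still holds. Giving the value $x_h$ to every set contributed by $h$ yields a fractional cover of size at most $m+Lu$. The rest of the proof is unchanged, and it shows that (2) has integrality gap at most $\ln k-f+O(1/\ln k)$ for unit weights.

Fürer and Yu [6] approximate unweighted $j$-set cover within $H(j)-0.6401$ for all large $j$. Since $H(j)-\ln j$ converges, Theorem 3 yields

**Corollary 1.** *For every sufficiently large fixed $k$, unweighted $(k+1)$-MSS has a randomized polynomial time algorithm with expected ratio $H(k)-0.64$.*

Let $\rho_{\rm cov}(k)$ and $\rho_{\rm span}(k)$ be the infima of the expected ratios attainable in randomized polynomial time for unweighted $k$-set cover and unweighted $(k+1)$-MSS. The first problem is a special case of the second, so $\rho_{\rm cov}(k)\le\rho_{\rm span}(k)$. Theorem 3 supplies the converse estimate.

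**Corollary 2.** *With the value $-\infty$ allowed,*

$$\limsup_{k\to\infty}\big(\rho_{\rm span}(k)-\ln k\big)=\limsup_{k\to\infty}\big(\rho_{\rm cov}(k)-\ln k\big).$$

*Moreover, suppose that $\rho_{\rm cov}(k)=\ln k-f(k)+o(1)$, where $f(j)-f(k)\to0$ uniformly for $k/\ln^7k\le j\le k$. Then also $\rho_{\rm span}(k)=\ln k-f(k)+o(1)$.*

The condition on $f$ holds, for instance, for $f(k)=A\ln\ln k+B\ln\ln\ln k+C$ with any constants $A$, $B$, $C$.

## References

1. Gregor Baudis, Clemens Gröpl, Stefan Hougardy, Till Nierhoff, and Hans Jürgen Prömel. Approximating minimum spanning sets in hypergraphs and polymatroids. Technical report, Humboldt-Universität zu Berlin, 2000.
2. Jarosław Byrka, Fabrizio Grandoni, Thomas Rothvoß, and Laura Sanità. Steiner tree approximation via iterative randomized rounding. *Journal of the ACM*, 60(1), article 6, 2013.
3. Vašek Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 4:233–235, 1979.
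4. Rong-chii Duh and Martin Fürer. Approximation of $k$-set cover by semi-local optimization. In *Proc. Symposium on Theory of Computing*, pages 256–264, 1997.
5. Uriel Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.
6. Martin Fürer and Huiwen Yu. Packing-based approximation algorithm for the $k$-set cover problem. In *Proc. International Symposium on Algorithms and Computation*, pages 484–493, 2011.
7. Sudipto Guha and Samir Khuller. Approximation algorithms for connected dominating sets. *Algorithmica*, 20:374–387, 1998.
8. Anupam Gupta, Euiwoong Lee, and Jason Li. A local search-based approach for set covering. In *Proc. Symposium on Simplicity in Algorithms*, 2023. arXiv:2211.04444.
9. Refael Hassin, Jérôme Monnot, and Danny Segev. Approximation algorithms and hardness results for labeled connectivity problems. *Journal of Combinatorial Optimization*, 14:437–453, 2007.
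10. Tobias Polzin and Siavash Vahdati Daneshmand. On Steiner trees and minimum spanning trees in hypergraphs. *Operations Research Letters*, 31:12–20, 2003.
11. Luca Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. Symposium on Theory of Computing*, pages 453–461, 2001.
12. Laurence A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393, 1982.
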